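\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for DecGD\\ with the Loss Based Vector as Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DecGD, an adaptive gradient method of Shao and Lin, scales its steps by a loss based vector. Its main guarantee, an $O(\log T/\sqrt T)$ rate in stochastic non-convex optimization, was deduced from a general theorem on Adam-type methods. We give a direct proof from two inequalities: a logarithmic potential of the loss based vector bounds the inner products of consecutive momenta from above, and the squared gradients bound them from below. The proof does not follow the loss along the iterates and does not decorrelate the learning rates from the noise. It covers both modes of DecGD and every momentum schedule in $[0,1]$. The printed hypothesis on the loss based vector has to be replaced by coordinate-wise bounds, which the original proof also uses; we show that the statement is false otherwise. We also prove the accompanying regret bound for the default momentum and disprove it for small momentum.
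\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth, bounded below and possibly non-convex, and its gradient is observed with noise. For this problem Shao and Lin \cite{SL} proposed DecGD, which factors the gradient as $\nabla f=2l\nabla l$ with $l=\sqrt{f+c}$. It replaces $\nabla l$ by a momentum $m_t$ and $l$ by a \emph{loss based vector} $v_t$. Their main result \cite[Theorem 2]{SL} is that, with learning rates $\eta/\sqrt t$ and $v_T$ bounded below,
\begin{equation}\label{eq:target}
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2\le\frac{L^2}{c\eta\sqrt T}\Big(C_1L^2\eta^2G^2(1+\log T)+C_2d\eta+C_3dL^2\eta^2+C_4\Big).
\end{equation}
Here $L$ and $G$ are the problem bounds of Assumption~\ref{a1} below. No $C_j$ depends on $T$, and only $C_4$ may depend on $d$.

The work behind \eqref{eq:target} is contained in a cited theorem of Chen et al.\ \cite[Theorem 3.1]{Chen}. That theorem treats the adaptive scaling as a source of error in a descent argument. For DecGD the descent argument can be skipped, because the recursion for $v_t$ already records how large the gradients have been.

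\paragraph{Contributions}
\begin{itemize}
\item We prove \eqref{eq:target} from scratch, with explicit constants and $C_2=C_3=0$ (Theorem~\ref{t1}). The complete proof is Appendices~\ref{app:l1}--\ref{app:t1}. Unlike the original, it needs no monotonicity of the learning rates or of the momentum parameters. For constant positive momentum it also removes the factor $\log T$.
\item We identify a necessary correction. Under the printed hypothesis $\|v_T\|_1\ge c$ alone, \eqref{eq:target} is false. The proof in \cite{SL} uses lower and upper bounds on each coordinate. We assume a weaker form of these and show that neither can be dropped.
\item We prove the online regret bound \cite[Theorem 1]{SL} in a few lines for momentum $\gamma\ge0.62$, and show that it does not hold for all $\gamma\in(0,1)$.
\end{itemize}

\paragraph{Related Work}
All references to \cite{SL} concern the 2021 arXiv text; we have not compared it with the journal version. The proof of Chen et al.\ \cite{Chen} runs through an auxiliary sequence of iterates. Zou et al.\ \cite{Zou}, Alacaoglu et al.\ \cite{Ala} and D\'efossez et al.\ \cite{Def} avoid that sequence, and the last two give the simplest analyses of Adam-type methods with momentum that we know. All of these are descent arguments.

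The closest precedent for our approach is the analysis of AEGD and AEGDM by Liu and Tian \cite{AEGD,AEGDM}. Their energy variable decreases by construction, and its final value controls the sampled gradients \cite[Theorem 4.1]{AEGDM}. The vector of DecGD is not monotone, and its increments are products of two different momenta. The smoothness of $\sqrt{f+c}$ is also recorded in \cite{AEGDM}, with another constant. Plakhov and Cruz \cite{PC} use the drift of the logarithm of the step size to study a multiplicative rule driven by consecutive gradients. Expected inner products of consecutive gradients are familiar from Pflug's convergence diagnostic; see \cite{CT} and, with momentum, \cite{CL}. What we add is a potential valid in both modes of DecGD and its use as the whole convergence argument.

\paragraph{Notation}
Products, quotients and minima of vectors are taken coordinate by coordinate, and $v_{t,i}$ is coordinate $i$ of $v_t$. The norm $\|\cdot\|$ is Euclidean, $[T]=\{1,\dots,T\}$, and $\sum_{t<T}$ starts at $t=1$. The $\sigma$-field $\mathcal F_t$ is generated by the noisy gradients $g_1,\dots,g_t$.

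\section{DecGD}

Let $c>0$ satisfy $f+c>0$, and put $l=\sqrt{f+c}$. Algorithm~\ref{alg} is the method of \cite{SL} with the schedules used in its analysis. We write $w_t$ for the vector called $v^*$ there. Its initial value is left unspecified in \cite{SL}, and we take $w_0=v_0$.

\begin{algorithm}[ht]
\caption{DecGD \cite{SL}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input (deterministic):} $x_1\in\R^d$, $c$, $\eta_t=\eta/\sqrt t$ with $\eta>0$, $\gamma_t\in[0,1]$, switch AMS
\STATE \textbf{Initialize} $x_0=m_0=0$, \ $v_0=w_0=l(x_1)(1,\dots,1)$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $\hat g_t=g_t/(2l(x_t))$, where $g_t$ is a noisy gradient of $f$ at $x_t$
\STATE $m_t=\gamma_tm_{t-1}+\hat g_t$
\STATE $v_t=v_{t-1}+m_t(x_t-x_{t-1})$
\STATE $w_t=\min\{w_{t-1},v_t\}$ if AMS is on, and $w_t=v_t$ otherwise
\STATE $x_{t+1}=x_t-2\eta_tw_tm_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition}
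With AMS off, substituting the update of $x$ into that of $v$ gives
\[
v_{t+1}=v_t\,(1-2\eta_tm_tm_{t+1}).
\]
So $\sum_i\log v_{t,i}$ falls by at least $2\eta_t\ip{m_t}{m_{t+1}}$ at step $t$. While the gradient is large, consecutive momenta are positively correlated, and this sum keeps falling. If $v_T$ is still bounded below, the gradient cannot have been large throughout.

\paragraph{Comparison with Descent Proofs}
A descent proof sums the changes of $f$ and must then estimate $\E\ip{\nabla f(x_t)}{w_tm_t}$. Since $w_t$ depends on the current sample, it is exchanged for a predictable vector, and the error of the exchange is bounded. The momentum is then unrolled or telescoped, at the cost of factors $(1-\gamma)^{-1}$. Our quantity $\ip{m_t}{m_{t+1}}$ carries no weight $w_t$, so unbiasedness applies to it directly and these steps disappear. The shortcut is specific to DecGD and says nothing about Adam.

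\section{Convergence Analysis}

We take the two settings in the order of \cite{SL}. The main theorem is in Section~\ref{sec:nc}, which does not depend on Section~\ref{sec:oco}.

\subsection{Online Convex Optimization}\label{sec:oco}

Here the losses $f_t>-c$ are convex on a compact convex set $\mathcal X$ of diameter at most $D$. With $l_t=\sqrt{f_t+c}$, the algorithm uses $\hat g_t=\nabla l_t(x_t)$ and $v_{0,i}=l_1(x_1)$. As in \cite{SL}, assume $x_t\in\mathcal X$, $l_t(x_t)\le L$ and $\|\hat g_t\|\le G$. For constant $\gamma_t=\gamma\in(0,1)$, \cite[Theorem 1]{SL} asserts that the regret $R(T)=\max_{x\in\mathcal X}\sum_{t=1}^T(f_t(x_t)-f_t(x))$ satisfies
\begin{equation}\label{eq:regret}
R(T)\le\frac{LD^2\sqrt T}{4\eta}\sum_{i=1}^dv_{T,i}^{-1}+LD^2\sum_{t=1}^T\frac{\gamma^2}{\eta_t}+\frac{\eta G^2L(1+L)}{1-\gamma}(2\sqrt T-1).
\end{equation}

\begin{proposition}\label{p1}
(a) If $v_T$ has positive coordinates and $\gamma^2(1+L)\ge1-\gamma$, then \eqref{eq:regret} holds.
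(b) For every schedule $\gamma_t\in[0,1]$ there is an instance with AMS on, $d=1$, $D=G=2$, $L=30$, $\eta=1/20$ and $v_t\ge w_t=10$, in which $R(T)\ge10T$ for all even $T$.
\end{proposition}

\begin{remark}
Part (a) includes all $\gamma\in[0.62,1)$, and so the default $\gamma=0.9$. For $\gamma=T^{-1/2}$ the right side of \eqref{eq:regret} is $O(\sqrt T)$ in the instance of (b), so \eqref{eq:regret} fails for large even $T$. Part (b) also refutes the sublinear regret claimed in \cite[Corollaries 1 and 2]{SL}.
\end{remark}

\subsection{Stochastic Non-convex Optimization}\label{sec:nc}

The assumptions on the problem follow \cite[Assumption 4]{SL}.

\begin{assumption}\label{a1}
(1) $\nabla f$ is $L$-Lipschitz, and $f$ is bounded below with $\delta:=\inf l>0$.
(2) $\E[g_t\mid\mathcal F_{t-1}]=\nabla f(x_t)$, as holds for independent centered noise.
(3) Almost surely $l(x_t)\le L$ and $\|\hat g_t\|\le G$ for all $t\in[T]$.
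\end{assumption}

The condition $\delta>0$ says that the shift satisfies $c>-\inf f$. It is automatic if $f\ge0$ or if $f$ attains its minimum, and Proposition~\ref{p3} treats the borderline choice $c=-\inf f$. We use (2) only through $\E[\hat g_t\mid\mathcal F_{t-1}]=\nabla l(x_t)$, which is also what \cite{SL} needs in order to apply \cite{Chen} to $l$.

\begin{assumption}\label{a2}
Almost surely $0<w_{t,i}\le L$ and $w_{T,i}\ge c$ for all $t\in[T]$ and $i\in[d]$.
\end{assumption}

This is the corrected form of the printed hypothesis $\|v_T\|_1\ge c$. With AMS on it reduces to $\min_iw_{T,i}\ge c$, because $w_t$ decreases from $w_0$. It asks less than the proof in \cite{SL}, which uses $c\le w_{t,i}\le L$ at every step, together with monotonicity of $\eta_tw_t$.

The first lemma is the key step, and the second is routine.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, almost surely
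\[
2\sum_{t<T}\eta_t\ip{m_t}{m_{t+1}}\le B:=d\log\frac Lc+\frac{G\|x_1\|}{l(x_1)}.
\]
\end{lemma}

\begin{lemma}\label{l2}
Under Assumption \ref{a1}, $\nabla l$ is $(L/\delta)$-Lipschitz.
\end{lemma}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $\kappa=8L^2/\delta$. For any schedule $\gamma_t\in[0,1]$, with AMS on or off, and $T\ge2$,
\begin{equation}\label{eq:main}
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2\le\frac{8L^2}{\eta\sqrt T}\Big(B+\kappa\eta^2G^2\big(1+\log T+\kappa^4\eta^4\big)\Big).
\end{equation}
In particular, \eqref{eq:target} holds, also for $T=1$, with
\[
C_1=64c/\delta,\qquad C_2=C_3=0,\qquad C_4=8c\,(B+\kappa^5\eta^6G^2)+4c\eta G^2 .
\]
\end{theorem}

\begin{corollary}\label{c1}
If in addition $\gamma_t\ge\underline\gamma>0$ for all $t$, then $\sum_{t<T}\eta_t\E\|\hat g_t\|^2$ is bounded independently of $T$, and $\min_{t\in[T]}\E\|\nabla f(x_t)\|^2=O(1/\sqrt T)$.
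\end{corollary}

\begin{remark}
Here, as in \cite{SL}, the lower bound on the loss based vector is a hypothesis about the run. Corollary~\ref{c1} shows that it is restrictive. With constant positive momentum it cannot hold for all $T$ if the variance of $\hat g_t$ stays bounded away from zero.
\end{remark}

The last two statements concern the hypotheses and are not used in the proof of Theorem~\ref{t1}.

\begin{proposition}\label{p2}
There are noiseless instances satisfying Assumption~\ref{a1} for all $T$, with $\gamma_t=1/2$ and $\inf_t\|\nabla f(x_t)\|>0$, of each of the following kinds:
(a) in either mode, $\|v_t\|_1\ge c$ and $0\le w_{t,i}\le L$ for all $t,i$;
(b) with AMS off, $w_{t,i}\ge c$ for all $t,i$.
\end{proposition}

\begin{proposition}\label{p3}
Let Assumption~\ref{a1} hold with $\delta>0$ weakened to $f+c>0$. If $\gamma_t\le\gamma<1$ and almost surely $c\le w_{t,i}\le L$ for all $t\in[T]$ and $i\in[d]$, then \eqref{eq:target} holds in either mode.
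\end{proposition}

\begin{remark}
We make no claim when $\delta=0$ and $\sup_t\gamma_t=1$ occur together. The argument of \cite{SL} does not reach that case either, since \cite[Theorem 3.1]{Chen} requires a non-increasing schedule in $[0,1)$.
\end{remark}

\section{Conclusion}

Once its hypothesis is stated coordinate-wise, the non-convex rate of DecGD follows by estimating the single sum $\sum_t\eta_t\ip{m_t}{m_{t+1}}$ from both sides. Two questions arise from the analysis.
\begin{itemize}
\item Which conditions on $f$, the noise and the schedules guarantee Assumption~\ref{a2} in advance?
\item Can the update of $v_t$ be modified so that it stays bounded below under persistent noise, while keeping the empirical behavior reported in \cite{SL}?
\end{itemize}

\appendix

\section{Proof of Lemma \ref{l1}}\label{app:l1}
\begin{proof}
Define
\[
\Psi_t=\sum_{i=1}^d\Big(\log w_{t,i}+\frac{v_{t,i}}{w_{t,i}}\Big).
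\]
Let $0\le t<T$. In both modes $w_{t+1,i}$ equals $w_{t,i}$ or $v_{t+1,i}$, and so
\[
\log w_{t+1,i}+\frac{v_{t+1,i}}{w_{t+1,i}}\le\log w_{t,i}+\frac{v_{t+1,i}}{w_{t,i}}.
\]
Indeed, this is an equality in the first case, and in the second it is $1+\log r\le r$ for $r=w_{t+1,i}/w_{t,i}$. By the update of $v$,
\[
\Psi_{t+1}-\Psi_t\le\ip{m_{t+1}}{(x_{t+1}-x_t)/w_t}.
\]
The right side equals $-2\eta_t\ip{m_t}{m_{t+1}}$ for $t\ge1$, and is at most $G\|x_1\|/l(x_1)$ for $t=0$. Sum over $t$, and use $\Psi_0\le d(\log L+1)$ and $\Psi_T\ge d(\log c+1)$. The latter holds because $v_{T,i}\ge w_{T,i}\ge c$.
\end{proof}

\section{Proof of Lemma \ref{l2}}\label{app:l2}
\begin{proof}
Smoothness gives $-c<f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$, so $\|\nabla l\|^2\le L/2$ everywhere. Hence each of the two terms on the right of
\[
2l(x)\big(\nabla l(x)-\nabla l(y)\big)=\big(\nabla f(x)-\nabla f(y)\big)+2\big(l(y)-l(x)\big)\nabla l(y)
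\]
has norm at most $L\|x-y\|$. Divide by $2l(x)\ge2\delta$.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{app:t1}
\begin{proof}
Put $b_t=\nabla l(x_t)=\E[\hat g_t\mid\mathcal F_{t-1}]$ and $N_t=\gamma_t^2\,\E\|m_{t-1}\|^2$. All expectations are finite, since $\|m_t\|\le tG$. For $1\le t<T$, unbiasedness at steps $t+1$ and $t$ gives
\begin{align*}
2\E\ip{m_t}{m_{t+1}}
&=2\gamma_{t+1}\E\|m_t\|^2+2\E\ip{\gamma_tm_{t-1}+b_t}{b_t}+2\E\ip{m_t}{b_{t+1}-b_t}\\
&\ge 2N_{t+1}+\big(\E\|b_t\|^2-N_t\big)-\tfrac\kappa2\,\eta_t\E\|m_t\|^2 .
\end{align*}
The first term uses $\gamma_{t+1}\ge\gamma_{t+1}^2$, and the second uses $2\ip{a+b}{b}\ge\|b\|^2-\|a\|^2$. The third uses Lemma~\ref{l2} and $\|x_{t+1}-x_t\|\le2L\eta_t\|m_t\|$.

Let $S=\sum_{t<T}\eta_tN_{t+1}$. Since $N_1=0$ and $\eta_t$ decreases, $\sum_{t<T}\eta_tN_t\le S$. Multiply the display by $\eta_t$, sum, and apply Lemma~\ref{l1}:
\begin{equation}\label{eq:key}
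\sum_{t<T}\eta_t\E\|b_t\|^2+S\le B+\frac\kappa2\sum_{t<T}\eta_t^2\,\E\|m_t\|^2\le B+\kappa\sum_{t<T}\eta_t^2(G^2+N_t).
\end{equation}
Let $\tau=\kappa^2\eta^2$. For $t\ge\tau$ we have $\kappa\eta_t^2N_t\le\eta_tN_t$, so these terms total at most $S$. For $t<\tau$ we have $\kappa\eta_t^2N_t\le\kappa\eta^2G^2\tau$, because $N_t\le t^2G^2$. Therefore
\[
\sum_{t<T}\eta_t\E\|b_t\|^2\le B+\kappa\eta^2G^2(1+\log T+\tau^2).
\]
Now \eqref{eq:main} follows from $\|\nabla f(x_t)\|\le2L\|b_t\|$ and $\sum_{t<T}\eta_t\ge\eta\sqrt T/2$. For $T=1$, the last term of $C_4$ accounts for $\|\nabla f(x_1)\|^2\le4L^2G^2$.
\end{proof}

\section{Proof of Corollary \ref{c1}}
\begin{proof}
Use $S\ge\underline\gamma^2\sum_{t<T}\eta_t\E\|m_t\|^2$ in the first inequality of \eqref{eq:key}. The terms on the right with $\kappa\eta_t\le\underline\gamma^2$ total at most $S/2$. The others have $t<\kappa^2\eta^2/\underline\gamma^4$ and $\|m_t\|\le tG$, so their total is bounded independently of $T$. Thus $\sum_{t<T}\eta_t\E\|b_t\|^2$ and $\sum_{t<T}\eta_t\E\|m_t\|^2$ are both $O(1)$. The first bound gives the rate. The second gives the claim on $\hat g_t$, since $\|\hat g_t\|^2\le2\|m_t\|^2+2\|m_{t-1}\|^2$ and $\eta_t$ decreases.
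\end{proof}

\section{Proof of Proposition \ref{p1}}
\begin{proof}
(a) Convexity, $\|\nabla f_t(x_t)\|\le2LG$ and the AM--GM inequality give, for $x\in\mathcal X$,
\[
f_t(x_t)-f_t(x)\le2LGD\le LD^2\gamma^2/\eta_t+LG^2\eta_t/\gamma^2.
\]
Sum over $t$, using $\gamma^{-2}\le(1+L)/(1-\gamma)$ and $\sum_{t=1}^T\eta_t\le\eta(2\sqrt T-1)$.

(b) Take $\mathcal X=[-1,1]$ and $c=1$. Define $x_1=0$ and $x_{t+1}=x_t-(-1)^t/\sqrt t$, so that $x_t\in[0,1]$. Let $u_1=-1$ and $u_t=(-1)^t(1+\gamma_t)$ for $t\ge2$. Let $\lambda_t=10$ for odd $t$ and $\lambda_t=30$ for even $t$, and set
\[
f_t(x)=\lambda_t^2-1+2\lambda_tu_t(x-x_t).
\]
Then $f_t+1\ge\lambda_t^2-8\lambda_t>0$ on $\mathcal X$, $l_t(x_t)=\lambda_t$ and $l_t'(x_t)=u_t$. By induction, DecGD with AMS on visits the points $x_t$, with $m_t=(-1)^t$, $v_1=10$, $v_{t+1}=v_t+1/\sqrt t$ and $w_t=10$. For odd $t$ we have $x_{t+1}\ge x_t\ge0$. So rounds $t$ and $t+1$ add at least $-40(x_t+1)+60(x_{t+1}+1)\ge20$ to the regret against $x=-1$.
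\end{proof}

\section{Proof of Proposition \ref{p2}}
\begin{proof}
In both examples $c=1$, the starting point is the origin, and $L$ and $G$ are sufficiently large constants.

(a) Let $d=2$, $\eta=1/3$ and $f(y,z)=3+(4/\omega)\sin\omega y$ with $\omega=3\pi/2$. Then $m_1=(1,0)$, $v_1=w_1=(2,2)$ and $x_2=(-4/3,0)$, which is one period from the origin. Hence $m_2=(3/2,0)$ and $v_2=w_2=(0,2)$. From then on $x_t$ and $v_t$ are constant, with $\|v_t\|_1=2$ and $\|\nabla f(x_t)\|=4$.

(b) Let $d=1$ and $\eta=1$. Define sequences by $x_1=0$, $v_1=2$ and
\[
s_t=2v_t/\sqrt t,\qquad v_{t+1}=v_t+s_t,\qquad x_{t+1}=x_t-(-1)^ts_t.
\]
Then $s_1=4$ and $s_{t+1}=s_t(\sqrt t+2)/\sqrt{t+1}\ge s_t+s_t/\sqrt{t+1}$. By induction $s_t\ge t+1$ and $s_{t+1}\ge s_t+1$. So the odd-indexed points decrease from $0$ and the even-indexed points increase from $4$, each in steps of at least $1$.

Choose a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi|\le\frac14$. Let $u_1=-1$ and $u_t=\frac32(-1)^t$ for $t\ge2$, and set
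\[
f(x)=3+4\sum_{t\ge1}u_t\,\phi(x-x_t).
\]
The summands have disjoint supports, so $f\ge3/2$ and $f''$ is bounded. Also $l(x_t)=2$ and $l'(x_t)=u_t$. By induction, DecGD with AMS off produces $m_t=(-1)^t$ and the sequences above. Thus $w_t=v_t\ge2$ and $|f'(x_t)|\ge4$ for all $t$.
\end{proof}

\section{Proof of Proposition \ref{p3}}
When $\delta=0$, $\nabla l$ need not be Lipschitz. For this borderline case we use a descent argument, with a recursion in the style of \cite{Zou,Ala}.

\begin{proof}
Put $a_t=\nabla f(x_t)$ and $M=G/(1-\gamma)$, so that $\|a_t\|\le2LG$ and $\|m_t\|\le M$. For $2\le t\le T$, in both modes,
\[
\|x_t-x_{t-1}\|\le2LM\eta_{t-1},\qquad\|w_t-w_{t-1}\|_\infty\le\|v_t-v_{t-1}\|_\infty\le M\|x_t-x_{t-1}\|.
\]
Let $A_t=\E\ip{a_t}{w_tm_t}$ and $p_t=\frac c{2L}\E\|a_t\|^2$. Take expectations in
\begin{align*}
\ip{a_t}{w_tm_t}={}&\ip{a_t}{w_{t-1}\hat g_t}+\gamma_t\ip{a_{t-1}}{w_{t-1}m_{t-1}}\\
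&+\gamma_t\ip{a_t-a_{t-1}}{w_{t-1}m_{t-1}}+\ip{a_t}{(w_t-w_{t-1})m_t}.
\end{align*}
As $a_t$ and $w_{t-1}$ are $\mathcal F_{t-1}$-measurable, this gives $A_t\ge p_t+\gamma_tA_{t-1}-\rho\eta_{t-1}$ with $\rho=2L^2M^2(L+2GM)$. By induction $A_t\ge p_t-r_t$, where $r_1=|p_1-A_1|$ and $r_t=\gamma r_{t-1}+\rho\eta_{t-1}$. Since $\eta_tr_t\le\gamma\eta_{t-1}r_{t-1}+\rho\eta_{t-1}^2$,
\[
(1-\gamma)\sum_{t=1}^T\eta_tr_t\le\eta r_1+\rho\eta^2(1+\log T).
\]
Smoothness gives $2\eta_tA_t\le\E[f(x_t)-f(x_{t+1})]+2L^3M^2\eta_t^2$, and $f(x_1)-\inf f\le L^2$. Hence
\[
\frac{c\eta\sqrt T}{2L}\min_{t\in[T]}\E\|a_t\|^2\le\sum_{t=1}^T\eta_t(A_t+r_t)\le\Big(L^3M^2+\frac\rho{1-\gamma}\Big)\eta^2(1+\log T)+\frac{L^2}2+\frac{\eta r_1}{1-\gamma}.
\]
This is \eqref{eq:target} with $C_2=C_3=0$ and $C_1$ depending only on $L$, $G$ and $\gamma$.
\end{proof}

\end{document}
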